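\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\Wt}{\tilde{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\qn}{q_\Phi^{(n)}}
\newcommand{\ELBO}{\mathcal{L}^{\mathrm{EL}}}
\newcommand{\HELBO}{\mathcal{L}^{\mathcal{H}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that Entropy-Based ELBOs for Sparse Coding\\
Preserve Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

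\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparse coding with a Laplace prior and Gaussian noise can be trained by
maximizing an analytic sum of three entropies. Velychko, Damm, Fischer and
L\"ucke justified this by showing that the entropy sum has the same stationary
points and stationary values as the evidence lower bound (ELBO). Their proof
computes the gradients of both objectives and compares them term by term. We
obtain the result from one identity: in terms of the logarithmic mismatches
$t_k$ between the model's scale parameters and the corresponding variational
moments, the two objectives differ by a weighted sum of the terms
$e^{t_k}-1-t_k$. The resulting proof (A)~computes no gradient with respect to
weights or variational parameters; (B)~is self-contained, including the analytic
form of the objective; and (C)~covers encoders that share parameters or are only
locally Lipschitz. The identity also matches the maxima of the two objectives and
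relates their Hessians.
\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

Probabilistic sparse coding explains an observation $\vx\in\R^D$ as a noisy
linear combination of dictionary elements, with coefficients $\vz\in\R^H$ that
are mostly small \citep{OF96}. We use the parameterization of \citet{VDFL24},
\begin{equation}\label{eq:model}
 p_\Theta(\vz)=\prod_{h=1}^H\frac{1}{2\lambda_h}
   \exp\Big(-\frac{|z_h|}{\lambda_h}\Big),
 \qquad
 p_\Theta(\vx\,|\,\vz)=\mathcal{N}(\vx\,|\,\Wt\vz,\sigma^2\mathbb{I}),
\end{equation}
in which $\Theta=(\vlambda,\Wt,\sigma^2)$ consists of scales $\lambda_h>0$, a
matrix $\Wt\in\R^{D\times H}$ with unit columns, and a variance $\sigma^2>0$.
For data $\vx^{(1)},\dots,\vx^{(N)}$ and variational densities $\qn$, the ELBO is
\begin{equation}\label{eq:elbo}
 \ELBO(\Phi,\Theta)=\bar\HH(\Phi)+\frac1N\sum_{n=1}^N
 \E_{\qn}\big[\log p_\Theta(\vz)+\log p_\Theta(\vx^{(n)}|\,\vz)\big],
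\end{equation}
where $\HH$ denotes differential entropy and
$\bar\HH(\Phi)=\frac1N\sum_n\HH[\qn]$.

\citet{VDFL24} proved three theorems about this objective. The first says that
the ELBO is a sum of entropies once $\vlambda$ and $\sigma^2$ are stationary. The
second finds these stationary values for Gaussian $\qn$. Inserting them yields an
analytic objective $\HELBO(\Phi,\Wt)$. The third and main theorem says that
$\HELBO$ and $\ELBO$ have the same stationary points and agree there. We prove
all three, under their original numbers.

Entropy sums were derived earlier for Gaussian variational autoencoders by
\citet{Damm23}. \citet{LW22} treat exponential family models in general, and
\citet{Warnken25} apply their criterion to many examples. These results concern
the value of the ELBO at stationary points. For the main theorem we know of no
written proof other than the original one.

The ideas that we use have a longer history. (i)~Eliminating parameters by exact
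optimization is known as profiling or variable projection \citep{GP73}. It was
applied to noise variances by \citet{AvL12} and \citet{Rybkin21}, among others.
(ii)~Comparing two objectives through an explicit divergence between them is
familiar from the analysis of EM by \citet{NH98}. Closest to our argument is the
KL-corrected bound of \citet{KL06}, which eliminates a variational factor.
\citet{HRL12} show that it touches the mean-field bound with equal gradient but
different curvature. (iii)~Our identity is an explicit instance of the Pythagorean
relation for exponential families \citep[see][Sec.~3.2, for a recent
account]{Dym26}. (iv)~The one integral that we evaluate is the mean of a folded
normal distribution \citep{LNN61}, which \citet{CB13} used for variational
inference. Our contribution is to reduce the three theorems to this identity and
this integral. None of the cited results is assumed in the proofs.

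\section{THE ELBO AND ENTROPY SUMS}

In this section the densities $\qn$ are arbitrary, provided that their entropies
and the expectations in Eq.~\eqref{eq:elbo} are finite.

\subsection{Reparameterization of the Scales}

Write $u=(\Phi,\Wt)$, and treat $\sigma^2$ as one more scale, with index $0$. Each
scale $s_k$ comes with two constants $b_k,c_k$ and a moment $m_k(u)$:
\begin{align*}
 s_0&=\sigma^2, & b_0&=2\pi, & c_0&=\frac D2, &
 m_0(u)&=\frac1{ND}\sum_n\E_{\qn}\|\vx^{(n)}-\Wt\vz\|^2,\\
 s_h&=\lambda_h, & b_h&=2, & c_h&=1, &
 m_h(u)&=\frac1N\sum_n\E_{\qn}|z_h|\qquad(h=1,\dots,H).
\end{align*}
All moments are positive, because the $\qn$ are densities and $\Wt\neq0$.
Inserting the model into Eq.~\eqref{eq:elbo} gives
\begin{equation}\label{eq:scales}
 \ELBO(u,s)=\bar\HH(\Phi)-\sum_{k=0}^H c_k
 \Big(\log(b_ks_k)+\frac{m_k(u)}{s_k}\Big).
\end{equation}
Now put $t_k=\log(m_k(u)/s_k)$. The bracket in Eq.~\eqref{eq:scales} equals
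$\log(e\,b_km_k(u))+(e^{t_k}-1-t_k)$. Therefore, at every point of parameter
space,
\begin{equation}\label{eq:identity}
 \boxed{\;\ELBO(u,s)=\HELBO(u)-\sum_{k=0}^H c_k\big(e^{t_k}-1-t_k\big),\;}
\end{equation}
where
\begin{equation}\label{eq:helbo}
 \HELBO(u):=\bar\HH(\Phi)-\sum_{k=0}^H c_k\log\big(e\,b_k\,m_k(u)\big).
\end{equation}

\subsection{Entropy Sums at Stationary Scales}

\begin{theorem}[ELBO as a sum of entropies]\label{thm:entropies}
For any $u$, the derivatives of $\ELBO$ with respect to $\vlambda$ and $\sigma^2$
all vanish if and only if $s=m(u)$. In that case
\[
 \ELBO(u,s)=\HELBO(u)
 =\frac1N\sum_n\HH[\qn]-\HH[p_\Theta(\vz)]-\HH[p_\Theta(\vx\,|\,\vz)].
\]
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:scales}, $\partial\ELBO/\partial s_k=c_k(m_k-s_k)/s_k^2$, which
proves the first claim. If $s=m(u)$, then $t=0$, and Eq.~\eqref{eq:identity} gives
$\ELBO=\HELBO$. The sum in Eq.~\eqref{eq:helbo} then consists of the Gaussian
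entropy $\frac D2\log(2\pi e\sigma^2)$ and the Laplace entropies
$\log(2e\lambda_h)$.
\end{proof}

\section{STATIONARY POINTS OF ENTROPY-BASED ELBOS}

From here on, $\qn=\mathcal{N}(\vnu^{(n)},\TT^{(n)})$ with $\TT^{(n)}$ positive
definite,\footnote{A singular covariance makes the ELBO equal to $-\infty$. The
two moment formulas below remain true in that case, with the same proof, if
$\tau\MM(\nu/\tau)$ is read as $|\nu|$ at $\tau=0$.}
and we write $\tau_h^{(n)}=(\TT^{(n)}_{hh})^{1/2}$. The moments can then be
evaluated.

\begin{theorem}[Analytic form of the stationary scales]\label{thm:moments}
For any $u$, the unique stationary values of $\sigma^2$ and $\lambda_h$ are
\begin{align*}
 \sigma^2_{\mathrm{opt}}=m_0(u)&=\frac1{ND}\sum_n
 \Big[\tr(\Wt^{\mathrm T}\Wt\TT^{(n)})+\|\Wt\vnu^{(n)}-\vx^{(n)}\|^2\Big],\\
 \lambda_h^{\mathrm{opt}}=m_h(u)&=\frac1N\sum_n
 \tau_h^{(n)}\MM\big(\nu_h^{(n)}/\tau_h^{(n)}\big),
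\end{align*}
where $\MM(a)=\sqrt{2/\pi}\,e^{-a^2/2}+a\erf(a/\sqrt2)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:entropies}, only $m(u)$ has to be computed. Under $\qn$, the
vector $\Wt\vz-\vx^{(n)}$ has mean $\Wt\vnu^{(n)}-\vx^{(n)}$ and covariance
$\Wt\TT^{(n)}\Wt^{\mathrm T}$, which gives $m_0$. The coordinate $z_h$ has the law
of $\tau_h^{(n)}(a+\xi)$, where $a=\nu_h^{(n)}/\tau_h^{(n)}$ and $\xi$ has the
standard normal density $\varphi$. From $|y|=2\max(y,0)-y$ and
$y\varphi(y)=-\varphi'(y)$ we get
\[
 \E|a+\xi|=2\int_{-a}^\infty(a+y)\varphi(y)\,\mathrm{d}y-a
 =2\varphi(a)+a\big(2\Pr(\xi>-a)-1\big)=\MM(a).\qedhere
\]
\end{proof}

\subsection{Equivalence of the Two Learning Objectives}

With Theorem~\ref{thm:moments}, Eq.~\eqref{eq:helbo} becomes
\begin{equation}\label{eq:analytic}
 \HELBO(\Phi,\Wt)=\frac1{2N}\sum_n\log\det(2\pi e\,\TT^{(n)})
 -\sum_{h=1}^H\log(2e\,\lambda_h^{\mathrm{opt}})
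 -\frac D2\log(2\pi e\,\sigma^2_{\mathrm{opt}}),
\end{equation}
which is the entropy-based objective of \citet{VDFL24}.

As usual, $y^\star$ is a \emph{stationary point} of a function $f$ if $f$ has
derivative zero there, that is, if $f(y)-f(y^\star)=o(\|y-y^\star\|)$ as
$y\to y^\star$ in parameter space.\footnote{For $\Wt$, this refers to the
derivative along the set of matrices with unit columns. Since only $\Wt\neq0$ is
used, the proof applies unchanged to unconstrained derivatives.}
We call the map $\Phi\mapsto(\vnu^{(n)},\TT^{(n)})_{n\le N}$ the \emph{encoder}.
It may be the identity (non-amortized inference) or be given by neural networks
(amortized inference). Means and covariances may share parameters.

\begin{theorem}[Equality of stationary points]\label{thm:main}
Let the encoder be differentiable or locally Lipschitz. Then $(u^\star,s^\star)$
is a stationary point of $\ELBO$ if and only if $u^\star$ is a stationary point of
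$\HELBO$ and $s^\star=m(u^\star)$. At such points
$\ELBO(u^\star,s^\star)=\HELBO(u^\star)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:entropies}, we need only consider points with
$s^\star=m(u^\star)$, and there the two values agree. Let $(u,s)$ be at distance
$\delta\to0$ from such a point. The moments in Theorem~\ref{thm:moments} are smooth
positive functions of $\Wt$ and the encoder outputs, so
$t_k=\log(m_k(u)/s_k)=O(\delta)$. Since $e^t-1-t=O(t^2)$,
Eq.~\eqref{eq:identity} gives
\[
 \ELBO(u,s)-\ELBO(u^\star,s^\star)=\HELBO(u)-\HELBO(u^\star)+O(\delta^2).
\]
If $u^\star$ is stationary for $\HELBO$, the right side is $o(\delta)$, so
$(u^\star,s^\star)$ is stationary for $\ELBO$. The converse follows by taking
$s=s^\star$, for which $\delta=\|u-u^\star\|$.
\end{proof}

\subsection{Maxima and Curvature}

The proof of the main theorem is complete. The same identity also determines the
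type of each stationary point.

\begin{corollary}\label{cor:type}
In the setting of Theorem~\ref{thm:main}, the map $u\mapsto(u,m(u))$ is a
bijection from the local maximizers of $\HELBO$ to those of $\ELBO$, and likewise
for global maximizers. If the encoder is $C^2$, then at corresponding stationary
points the two Hessians have equally many positive eigenvalues and equally many
zero eigenvalues, and that of $\ELBO$ has $H+1$ more negative ones.
\end{corollary}

\begin{proof}
The map $(u,s)\mapsto(u,t)$ is a homeomorphism, with inverse
$s_k=m_k(u)e^{-t_k}$ and with $t$ ranging over $\R^{H+1}$. In these coordinates,
Eq.~\eqref{eq:identity} writes $\ELBO$ as $\HELBO(u)$ minus a strictly convex
function of $t$ alone, whose minimum is at $t=0$. This proves the claims about
maximizers. For a $C^2$ encoder the map is a $C^2$ diffeomorphism, so it changes
Hessians at stationary points by a congruence. In any chart for $u$, the Hessian
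at $(u^\star,0)$ is block diagonal with blocks $\nabla^2\HELBO(u^\star)$ and
$-\diag(c_0,\dots,c_H)$.
\end{proof}

The corollary refers to the Hessian of $\ELBO$ in all its parameters. If $s$ is
instead held fixed at $m(u^\star)$, then $e^t-1-t=t^2/2+O(t^3)$ shows that, at
$u^\star$,
\[
 \nabla_u^2\HELBO-\nabla_u^2\ELBO
 =\sum_{k=0}^H c_k\,(\nabla\log m_k)(\nabla\log m_k)^{\mathrm T}.
\]
For non-amortized inference this matrix is never zero, because
$\partial m_0/\partial\TT^{(n)}_{hh}=1/(ND)$. A side remark in
\citet[App.~C]{VDFL24} asserts that these two Hessians agree, and should be
replaced by Corollary~\ref{cor:type}. Their theorem does not depend on the remark.

\subsection{Relation to Gradient-Based Proofs}

The original proof of Theorem~\ref{thm:main} rests on a lemma of several pages
\citep[Lemma~1]{VDFL24}. That lemma differentiates both objectives with respect
to the weights, the parameters of the means and the parameters of the
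covariances, and matches the resulting terms. To shorten the calculation, the last
two groups are assumed to be disjoint; the authors note that this assumption can
be removed. Above, the whole lemma is replaced by the estimate $e^t-1-t=O(t^2)$,
and the grouping of the parameters never arises. The formulas of
Theorem~\ref{thm:moments} serve only to identify Eq.~\eqref{eq:analytic} and to
show that the moments are smooth.

For smooth encoders, one could also replace the lemma by an envelope theorem, such
as Theorem~2.1 of \citet{AvL12}. That route first solves for the scales and
identifies the reduced objective with the entropy sum, and then differentiates
through the solution. Equation~\eqref{eq:identity} displays the optimal scales,
the reduced objective and the tangency of the two objectives at once. It needs no
derivative of the encoder, so Theorem~\ref{thm:main} applies even at the kinks of
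ReLU networks.

\section{DISCUSSION}

Theorems~\ref{thm:entropies}, \ref{thm:moments} and \ref{thm:main} together
justify learning sparse codes with the objective in Eq.~\eqref{eq:analytic}. Their
proofs required a substitution, a derivative in one scalar variable, two Gaussian
moments and a Taylor estimate. The term subtracted in Eq.~\eqref{eq:identity} is a
weighted Itakura--Saito divergence between the moments and the scales. It is also
the Kullback--Leibler divergence of the joint model with optimal scales from the
joint model with the current scales, which is the link to the Pythagorean relation
mentioned in the introduction.

The identity uses only the form of Eq.~\eqref{eq:scales}. Theorem~\ref{thm:main}
therefore holds with the same proof for non-linear decoders and non-Gaussian
variational families, whenever the moments are positive and are differentiable or
locally Lipschitz in $u$. The linear decoder and the Gaussian family are what
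provide the analytic form of the objective.

\end{document}
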